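# A Golden-Ratio Limit on Componentwise Projection in Least-Squares Adaptive State Tracking with Decoupled Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far a discrete-time least-squares adaptive state tracking scheme tolerates componentwise projection (clipping) of its input gain estimates. The plants are noise-free, the true gains lie strictly inside their known bounds, and the channels of the reference model and of the initial covariance are decoupled. We study the rule that clips when the variance inflation factor of the gain estimate is at most $K$, and otherwise uses the covariance-weighted projection. This rule ensures signal boundedness and asymptotic tracking on the whole class if and only if $K\le(3+\sqrt5)/2$, the square of the golden ratio. For every larger $K$, a reference input tending to zero can make the state of the two-input plant $x(t+1)=u(t)$ unbounded. We also consider the rule that always clips, for controllable systems starting at rest with at least two independent inputs and a diagonal initial covariance. It tracks every bounded reference exactly when the projection can never be activated, and this is decided by an explicit inequality on the initial estimate.

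## 1 Introduction

An indirect adaptive controller divides by its estimate of the input gain, so this estimate is usually kept away from zero by a projection. The simplest projection resets the offending component to its bound and leaves the others unchanged. We call this *clipping*. For a gradient law with a diagonal adaptation gain, clipping cannot increase the Lyapunov function.

In [1], Zhao and Tao replace the gradient law of the state tracking scheme in [2] by a least-squares law. They analyze the unprojected law and then state that existing projection schemes can be added. This step is not written out, and the one projection displayed in [1] is componentwise. A least-squares gain matrix does not stay diagonal, so the Lyapunov argument does not cover that choice.

The classical remedy is to project in the metric of the inverse covariance [3, Ch. 3]. The same metric is used in online optimization [4], and in [5] it is avoided by combining a Euclidean projection with a modified gradient. In [6], it is observed that clipping after a non-diagonally scaled step need not give descent. In [7], an instability mechanism is found when a gain projection is omitted, and in [8], bursting is produced by perturbations. In [9], a least-squares self-tuning regulator is analyzed without any projection. To our knowledge, none of these works decides whether clipping alone can destabilize a noise-free least-squares loop, or how much clipping is harmless.

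This paper answers both questions for decoupled channels and strict gain bounds (Assumptions (A1)–(A5) below). With $\varphi=(1+\sqrt5)/2$, its contributions are:

- A proof that clipping is harmless whenever the variance inflation factor at the clipping instants is at most $\varphi^2$ (Theorem 3.1). The usual Lyapunov function can increase in this range, and the proof uses a different monotone function.
- An example, for every threshold above $\varphi^2$, in which the state is unbounded although the reference tends to zero (Theorem 4.1). The tracking theorem of [1] is therefore false if its projection is taken componentwise.
- The exact set of initial estimates from which permanent clipping tracks all bounded references, for controllable multi-input systems at rest with a diagonal initial covariance (Theorem 5.1). The initial estimate of the mobile-robot study in [1] lies outside this set.

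Section 2 states the problem. Section 3 proves stability up to the threshold, and Section 4 proves instability above it. Section 5 treats permanent clipping and the robot model.

## 2 Problem Statement and Background

Section 2.1 recalls the scheme of [1], Section 2.2 defines the projection rules, and Section 2.3 lists the issues to be settled.

### 2.1 Least-Squares Adaptive State Tracking Control Scheme

**Plant and reference model.** Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),\tag{2.1}$$

with $x,x_m\in\mathbb R^n$, $u,r\in\mathbb R^m$ and $B_m=[b_1,\dots,b_m]$. As in the simulations of [1], we take $x_m(0)=x(0)$.

**Control objective.** All closed-loop signals should be bounded, and $e(t)=x_m(t)-x(t)$ should tend to zero. We use the following assumptions.

- **Assumption (A1):** $A_m$ has spectral radius less than one.
- **Assumption (A2):** $r$ is bounded.
- **Assumption (A3):** $A=A_m-B_m\Theta_1^{*T}$ and $B=B_m\Theta_2^*$, where $\Theta_1^*=[\bar\theta_1^*,\dots,\bar\theta_m^*]$ and $\Theta_2^*=\mathrm{diag}\{\theta_{21}^*,\dots,\theta_{2m}^*\}$ are unknown.
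- **Assumption (A4):** The signs of the $\theta_{2j}^*$ are known, as are bounds $0<\beta_j<|\theta_{2j}^*|$.
- **Assumption (A5):** The channels are decoupled: $(A_m^kb_i)^T(A_m^lb_j)=0$ for $i\ne j$ and $k,l\ge0$, and the initial covariance $P_0>0$ is block diagonal with one $(n+1)\times(n+1)$ block per input.

Assumptions (A1)–(A4) are those of [1], except that the gain bound is strict. Remark 4.1 shows that strictness is needed. Assumption (A5) is automatic for $m=1$ and holds for the robot model of [1]. Remark 3.1 removes its orthogonality condition by changing the filter. Replacing $u_j$ by $-u_j$ where necessary, we take $\theta_{2j}^*>0$.

**Control law.** Let $\theta_j^*=[\bar\theta_j^{*T},\theta_{2j}^*]^T$ and $\omega_j=[-x^T,u_j]^T$. Let $\theta_j(t)=[\bar\theta_j^T(t),\theta_{2j}(t)]^T$ be the estimate of $\theta_j^*$, with $\theta_{2j}(0)\ge\beta_j$, and put $\tilde\theta_j=\theta_j-\theta_j^*$. The input is obtained by solving

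$$\theta_j^T(t)\omega_j(t)=r_j(t),\qquad j=1,\dots,m.\tag{2.2}$$

This gives

$$e(t+1)=A_me(t)+\sum_{j=1}^m b_j\,\tilde\theta_j^T(t)\omega_j(t),\qquad e(0)=0.\tag{2.3}$$

**Adaptive law.** The filtered regressors are

$$Z_j(t+1)=Z_j(t)A_m^T+\omega_j(t)b_j^T,\qquad Z_j(0)=0.\tag{2.4}$$

Stack the $Z_j$ into $Z$ and the $\theta_j$ into $\theta$. The estimation error of [1] is computed from measured signals and equals $\epsilon=Z^T\tilde\theta=\sum_j\epsilon_j$, where $\epsilon_j=Z_j^T\tilde\theta_j$. For $\kappa>0$ and $P(-1)=P_0$, the update before projection is

$$\theta^+(t)=\theta(t)-\kappa^{-1}P(t)Z(t)\epsilon(t),\qquad P^{-1}(t)=P^{-1}(t-1)+\kappa^{-1}Z(t)Z^T(t).$$

By (A5), $Z_iZ_j^T=0$ for $i\neq j$, so $P(t)$ stays block diagonal. Writing $H_j(t)$ for the $j$th block of $P^{-1}(t-1)$, we get

$$H_j(t+1)=H_j(t)+\kappa^{-1}Z_j(t)Z_j^T(t),\qquad H_j(t+1)\big(\theta_j^+(t)-\theta_j^*\big)=H_j(t)\tilde\theta_j(t).\tag{2.5}$$

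### 2.2 Parameter Projection

Let $\ell=[0,\dots,0,1]^T\in\mathbb R^{n+1}$. The gain bound is violated by the amount $c_j(t)=\max\{0,\beta_j-\ell^T\theta_j^+(t)\}$. With $H=H_j(t+1)$, the two corrections are

$$\begin{aligned}\theta_j(t+1)&=\theta_j^+(t)+c_j(t)\,\ell&&\text{(clipping)},\\ \theta_j(t+1)&=\theta_j^+(t)+c_j(t)\,\frac{H^{-1}\ell}{\ell^TH^{-1}\ell}&&\text{(weighted projection)}.\end{aligned}\tag{2.6}$$

Their disagreement is measured by

$$\nu(H)=(\ell^TH\ell)(\ell^TH^{-1}\ell)\ge1.$$

In regression, $\nu$ is called the variance inflation factor. It equals $1/(1-\rho^2)$, where $\rho$ is the multiple correlation, computed from $H$, between the input regressor and the state regressors.

**Definition 2.1.** For $K\in[1,\infty]$, the rule $\mathcal R_K$ uses clipping in channel $j$ at time $t$ if $\nu(H_j(t+1))\le K$, and the weighted projection otherwise.

The two corrections agree when $\nu=1$. Thus $\mathcal R_1$ is the classical rule of [3], and $\mathcal R_\infty$ is componentwise projection.

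Our examples prescribe the input and then read off the reference. The following fact justifies this.

**Fact 2.1.** *Given any input sequence $u$, compute $x$ and $\theta$ from (2.1) and (2.4)–(2.6), and define $r$ by (2.2). Then the closed loop driven by $r$ produces $u$.*

Indeed, $x(t)$ and $\theta(t)$ depend only on earlier inputs, and (2.2) determines $u(t)$ uniquely because $\theta_{2j}(t)\ge\beta_j>0$.

### 2.3 Technical Issues

***Issue I: The largest safe threshold.*** For which $K$ does $\mathcal R_K$ meet the control objective for all systems and initial estimates satisfying our assumptions?

***Issue II: The safe initial estimates.*** For a given plant, from which initial estimates does $\mathcal R_\infty$ track every bounded reference?

## 3 Stability up to the Threshold

This section shows that every $K\le\varphi^2$ is safe. Section 3.1 describes one step of the adaptive law, Section 3.2 constructs a monotone function, and Section 3.3 derives the system properties.

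### 3.1 One Step of the Adaptive Law

Fix a channel $j$ and a time $t$, and let $\delta=\theta_{2j}^*-\beta_j>0$. Write

$$y=\tilde\theta_j(t),\quad y^+=\theta_j^+(t)-\theta_j^*,\quad y'=\tilde\theta_j(t+1),\quad H=H_j(t),\quad H'=H_j(t+1),\quad c=c_j(t).$$

Then $\ell^Ty\ge-\delta$, and $\ell^Ty'=-\delta$ if $c>0$. Define

$$V=y^THy,\qquad p=\ell^TH^{-1}\ell,\qquad q=\ell^THy,$$

and define $V',p',q'$ in the same way from $(H',y')$. Let $M=H^{-1}-H'^{-1}\ge0$ and

$$D=(Hy)^TM(Hy)=\epsilon_j^T\big(\kappa I+Z_j^TH^{-1}Z_j\big)^{-1}\epsilon_j.\tag{3.1}$$

The second equality is the matrix inversion lemma. A *clipping step* is a step that uses clipping and has $c>0$.

**Lemma 3.1.** *The following relations hold.*

*(i) Every step has $p'\le p$, $c^2\le(p-p')D$ and $\|y^+-y\|^2\le\|P_0\|D$.*

*(ii) A step that is not a clipping step has $q'=q+c/p'$ and $V'=V-D-(c^2+2c\delta)/p'$.*

*(iii) For a clipping step, put $h=\ell^TH'\ell$, $\nu=hp'$ and $\mu=q'\sqrt{p'/V'}$. Then*

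$$q'=q+ch,\qquad V'=V-D+2cq'-c^2h,\tag{3.2}$$

$$p'V'\ge\delta^2,\qquad \mu\le\sqrt{\nu-1}-\frac{\delta}{\sqrt{p'V'}}.\tag{3.3}$$

**Proof:** By (2.5), $y-y^+=MHy$, $y^{+T}H'y^+=V-D$ and $\ell^TH'y^+=q$. If $c>0$, then $c\le\ell^T(y-y^+)=\ell^TMHy$. The Cauchy–Schwarz inequality for $M$, together with $\|M\|\le\|P_0\|$, gives (i).

For (ii) and (3.2), write $y^+$ as $y'$ minus the correction in (2.6), and expand $y^{+T}H'y^+$ and $\ell^TH'y^+$.

Finally, $\delta^2=(\ell^Ty')^2\le p'V'$. The vector $w=\ell-H'^{-1}\ell/p'$ satisfies $w^TH'w=(\nu-1)/p'$ and $w^TH'y'=q'+\delta/p'$. The Cauchy–Schwarz inequality for $H'$ gives the bound on $\mu$. ∇

### 3.2 A Monotone Function

By (3.2), clipping can increase $V$ only when $q'>0$, and clipping always increases $q$. This suggests combining the two quantities. For $y\ne0$, with $q_+=\max\{q,0\}$, define

$$\Psi=\frac1{pV}+\frac{q_+^2}{V^2}.\tag{3.4}$$

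For $0<\bar\mu\le\sqrt\varphi$, define

$$\lambda(\bar\mu)=\min\Big\{1,\ 2\sqrt{2+\bar\mu^{-2}}-2\bar\mu^2\Big\}.$$

The second entry is strictly decreasing in $\bar\mu$. It vanishes at $\bar\mu^2=\varphi$, because $2+1/\varphi=\varphi^2$. Hence $\lambda\ge0$, and $\lambda>0$ when $\bar\mu<\sqrt\varphi$.

**Lemma 3.2.** *Let $0<\bar\mu\le\sqrt\varphi$. A clipping step with $\mu\le\bar\mu$ satisfies*

$$\Psi'\ \ge\ \Psi\cdot\max\{1,V'/V\}^{\lambda(\bar\mu)/42}.\tag{3.5}$$

**Proof:** Put $\gamma=c/\sqrt{p'V'}$, $v=V/V'$, $k=1+\mu_+^2\le\varphi^2$ and $F=p'V'\Psi$. Then $\Psi'/\Psi=k/F$. By (3.2),

$$F=\frac{p'}{pv}+\frac{(\mu-\nu\gamma)_+^2}{v^2},\qquad v=1-2\gamma\mu+\nu\gamma^2+\frac D{V'}.\tag{3.6}$$

If $v\ge1$, then $F\le k$, which is (3.5).

Now let $\tau=1-v>0$. By (3.6) we have $\mu>0$, and then (3.3) gives $\nu\ge k$. Set

$$g=\gamma\mu,\qquad w=1-g,\qquad q_0=\mu-k\gamma,\qquad S=v-w^2,\qquad d=S-\gamma^2.$$

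Direct expansion gives

$$v-d=w^2+\gamma^2=1-2\gamma\mu+k\gamma^2=\frac{1+q_0^2}{k}.\tag{3.7}$$

Comparing with (3.6), we find $d\ge D/V'$, and $D>0$ by Lemma 3.1(i). The same lemma gives $p/p'\ge1+\gamma^2V'/D\ge S/d$. Therefore

$$F\le\frac d{Sv}+\frac{(q_0)_+^2}{v^2}.\tag{3.8}$$

By (3.7), $v\ge1/k$. Hence $\tau\le\mu^2/k$ and $\ln(V'/V)\le\tau/v\le3\tau$. It now suffices to prove

$$\ln(k/F)\ge\lambda(\bar\mu)\,\tau/14.\tag{3.9}$$

*Case 1: $q_0\le0$.* Here $\gamma\ge\mu/k$. Since $v\ge d$, (3.8) gives

$$\frac1F\ge v+\frac{\gamma^2v}{d}\ge\frac1k+\frac{\mu^2}{k^2}\ge\frac{1+\tau}k.$$

So $\ln(k/F)\ge\ln(1+\tau)\ge\tau/2$, and (3.9) holds.

*Case 2: $q_0>0$.* Here $kg<\mu^2$, so $1/k<w<1$. Put $\sigma=gw$. Then

$$\tau=g+\sigma-S=2\sigma+g^2-S,\qquad \tau\le2g\le2k\sigma.\tag{3.10}$$

Insert $q_0^2=k(v-d)-1$ and $d/S=1-\gamma^2/S$ into (3.8). This gives $v^2(k-F)\ge G$, where

$$\begin{aligned}G&=(kv-1)(v-1)+kd+\frac{\gamma^2v}{S}\\&=(1+2\mu^2)S+\frac{\sigma^2}{\mu^2S}-2\mu^2\sigma+k(\tau^2-g^2).\end{aligned}$$

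The second line uses $(kv-1)(v-1)=k\tau^2-\mu^2\tau$, $v=w^2+S$ and (3.10).

If $S\le\sigma$, then $\tau\ge g$, and the arithmetic–geometric mean inequality gives

$$G\ge2\sigma\big(\sqrt{2+\mu^{-2}}-\mu^2\big).$$

If $S>\sigma$, then $k(g^2-\tau^2)\le2kg(g-\tau)\le2\mu^2(S-\sigma)$, so $G\ge S>\sigma$.

In both cases $G\ge\lambda(\bar\mu)\sigma\ge0$. Since $v<1$,

$$\ln\frac kF\ge\frac{k-F}{k}\ge\frac Gk\ge\frac{\lambda(\bar\mu)\,\tau}{2k^2}.$$

As $2k^2\le2\varphi^4<14$, this proves (3.9). ∇

The lemma puts no restriction on the size or the rank of $H'-H$. It can therefore be used before the regressors are known to be bounded.

### 3.3 Adaptive Law and System Properties

**Adaptive law properties.** The monotone function restores the standard properties of least squares.

**Lemma 3.3.** *Let $K\le\varphi^2$. Under $\mathcal R_K$, for any sequence $Z_j(t)$ in (2.5), the estimate $\theta_j(t)$ is bounded, $\sum_tD(t)<\infty$, and $\theta_j(t+1)-\theta_j(t)\in L^2$.*

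**Proof:** If $\tilde\theta_j(0)=0$, the estimate never moves. Otherwise $V(t)>0$ for all $t$, because $y\mapsto y^+$ is invertible and an active projection ends at $\ell^Ty'=-\delta$.

At a step that is not a clipping step, $p$ and $V$ do not increase and $q$ does not decrease, so $\Psi'\ge\Psi$. At a clipping step, (3.3) gives $\mu\le\sqrt{\varphi^2-1}=\sqrt\varphi$, so $\Psi'\ge\Psi$ by Lemma 3.2. Thus $\Psi$ is nondecreasing, and after every clipping step

$$\Psi(0)\le\Psi'=\frac{1+\mu_+^2}{p'V'}\le\frac{\varphi^2}{p'V'}\le\frac{\varphi^2}{\delta^2}.\tag{3.11}$$

In particular $p'V'\le\varphi^2/\Psi(0)$. Returning to (3.3), every clipping step has

$$\mu\le\bar\mu:=\max\Big\{1,\ \sqrt\varphi-\delta\sqrt{\Psi(0)}/\varphi\Big\}<\sqrt\varphi .$$

Multiply (3.5) over all clipping steps up to any given one. By (3.11),

$$\prod\max\{1,V'/V\}\le\left(\frac{\varphi^2}{\delta^2\Psi(0)}\right)^{42/\lambda(\bar\mu)}.$$

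No other step increases $V$, so $\bar V=\sup_tV(t)$ is finite. Since $H_j(t)\ge H_j(0)$, the estimate is bounded.

At a clipping step, $q'\le\sqrt{\varphi V'/p'}\le Q:=\sqrt\varphi\,\bar V/\delta$. Lemma 3.1(i) then gives $2cq'\le D/2+2Q^2(p-p')$. By Lemma 3.1(ii) and (3.2), every step satisfies

$$\tfrac12D+(y'-y^+)^TH'(y'-y^+)\le V-V'+2Q^2(p-p').$$

The right side telescopes. Hence $\sum D<\infty$ and $\sum\|y'-y^+\|^2<\infty$. Lemma 3.1(i) also gives $\sum\|y^+-y\|^2<\infty$. ∇

**Adaptive control system properties.**

**Theorem 3.1.** *Under Assumptions (A1)–(A5), the rule $\mathcal R_K$ with $K\le\varphi^2=(3+\sqrt5)/2$ ensures that all closed-loop signals are bounded and that $x-x_m\in L^2$. In particular, $x(t)-x_m(t)\to0$.*

The passage from Lemma 3.3 to the theorem is the standard argument of [10], also used in [1] and [2]. It is given in the Appendix.

**Remark 3.1.** Orthogonality of the channels serves only to obtain (2.5). For any stable reference model with $\operatorname{rank}B_m=m$, the numbers $\theta_j^{*T}\omega_j(t-1)$ can be computed from $x(t)-A_mx(t-1)$. One can then run (2.5) in each channel with $Z_j(t)=\omega_j(t-1)$ and $Z_j(0)=0$. Theorem 3.1 holds for this estimator without orthogonality, as the Appendix shows. □

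## 4 Instability above the Threshold

This section shows that $\varphi^2$ cannot be increased. Section 4.1 reduces an example to a recursion in three variables, and Section 4.2 constructs the reference input.

### 4.1 Example System

Take $n=m=2$ and

$$A=A_m=0,\quad B=B_m=I,\quad\beta_1=\beta_2=\tfrac12,\quad P_0=I,\quad\kappa=1,\quad x(0)=0.\tag{4.1}$$

The plant is $x(t+1)=u(t)$, and $\theta_1^*=\theta_2^*=[0,0,1]^T$. Take $\theta_1(0)=[0,z_0,\frac12]^T$ and $\theta_2(0)=\theta_2^*$. Assumptions (A1) and (A3)–(A5) hold.

**Theorem 4.1.** *Let $\varphi^2<K\le\infty$. For every sufficiently large $z_0$, there is a reference input with $r(t)\to0$ for which the system (4.1) under $\mathcal R_K$ has unbounded $x(t)$, $u(t)$ and $\theta(t)$. Every active projection along this trajectory is a clipping step.*

**Reduced model.** Channel 2 keeps its exact estimate. Given a sequence of *samples* $(X_k,U_k)$, $k\ge0$, apply

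$$u(2k)=[0,-X_k]^T,\qquad u(2k+1)=[U_k,0]^T.$$

Then $\omega_1(2k+1)=[0,X_k,U_k]^T$, $\omega_1(2k+2)=[-U_k,0,0]^T$ and $Z_1(t+1)=\omega_1(t)b_1^T$.

The first coordinate stays decoupled in $H_1$, and its parameter error stays zero. So the even-time regressors do not move the estimate. Write $\tilde\theta_1(2k+1)=\tilde\theta_1(2k+2)=[0,z_k,s_k]^T$ and $E_k=X_kz_k+U_ks_k$. By Fact 2.1, this input is produced by

$$r(2k)=[0,-X_k]^T,\qquad r(2k+1)=[U_k+E_k,0]^T.\tag{4.2}$$

Let $\begin{bmatrix}f&g\\g&h\end{bmatrix}$ be the lower $2\times2$ block of $H_1$. Under clipping, one sample gives $f'=f+X^2$, $g'=g+XU$, $h'=h+U^2$ and

$$z'=z+\frac{E(gU-hX)}{f'h'-g'^2},\qquad s'=\max\Big\{-\frac12,\ s-\frac{E(fU-gX)}{f'h'-g'^2}\Big\}.$$

Introduce the normalized variables

$$\rho=\frac g{\sqrt{fh}},\quad\zeta=z\sqrt{\frac fh},\quad a=\frac U{\sqrt h},\quad b=\frac X{\sqrt f},\quad N=(1+a^2)(1+b^2)-(\rho+ab)^2.$$

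Then $\nu(H_1)=1/(1-\rho^2)$, $N\ge1-\rho^2$ and $E=\sqrt h\,(b\zeta+as)$. The recursion becomes

$$\begin{aligned}\rho'&=\frac{\rho+ab}{\sqrt{(1+a^2)(1+b^2)}},\\ \zeta'&=\sqrt{\frac{1+b^2}{1+a^2}}\Big[\zeta+\frac{(b\zeta+as)(\rho a-b)}N\Big],\\ s'&=\max\Big\{-\frac12,\ s-\frac{(b\zeta+as)(a-\rho b)}N\Big\}.\end{aligned}\tag{4.3}$$

### 4.2 Construction of the Reference Input

**Proof of Theorem 4.1:** We construct a trajectory of (4.3) with $\nu(H_1)<K$ throughout. It is then a trajectory of $\mathcal R_K$ and of every rule with a larger threshold, so we may assume $K<\infty$. Choose $R$ with $\varphi<R<\sqrt K$, and put

$$\chi=\sqrt{\frac{R-1}{R+1}},\qquad\rho_*=\frac{2\chi}{1+\chi^2},\qquad\text{so that}\quad\frac1{1-\rho_*^2}=R^2.$$

*Step 1: An invariant set.* Call a sample *regular* if $a>0$ and $b=\chi a$. For such a sample, with $L=\sqrt{(1+a^2)(1+\chi^2a^2)}$,

$$\rho'=\frac1L\,\rho+\Big(1-\frac1L\Big)\bar\rho(a),\qquad\bar\rho(a)=\frac{\chi a^2}{L-1}\to\rho_*\quad\text{as }a\to0.\tag{4.4}$$

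As $(a,\rho,1/\zeta)\to(0,\rho_*,0)$, uniformly in $|s|\le\frac12$,

$$\frac{\zeta'/\zeta-1}{a^2}\ \longrightarrow\ \frac{\chi(\rho_*-\chi)}{1-\rho_*^2}-\frac{1-\chi^2}2=\frac{R^2-R-1}{R+1}=:2c_0.\tag{4.5}$$

This limit is positive precisely because $R>\varphi$.

We can therefore choose an open interval $J\subset(0,1)$ containing $\rho_*$, on which $1/(1-\rho^2)<K$, and constants $\zeta_*>1/\chi$ and $a_*>0$, with the following property. On the set

$$\mathcal S=\{\rho\in J,\ \ \zeta>\zeta_*,\ \ -\tfrac12\le s<0\},$$

every regular sample with $a\le a_*$ satisfies

$$\bar\rho(a)\in J,\qquad 1+c_0a^2\le\zeta'/\zeta\le1+3c_0a^2.\tag{4.6}$$

It also satisfies $s'\le s$, since $\chi\zeta+s>0$ and $1-\rho\chi>0$. Such samples therefore preserve $\mathcal S$.

*Step 2: Entering the set.* Take $X_0=U_0>0$ with $U_0^2/(1+U_0^2)=\rho_*$, and let $z_0\ge2\zeta_*$. After this sample, $\rho=\rho_*$, $s=-\frac12$ and

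$$\zeta=z_0-\frac{U_0^2\,(z_0-\frac12)}{1+2U_0^2}>\frac{z_0}2.$$

So the variables lie in $\mathcal S$.

*Step 3: Growth of the parameter error.* We continue in stages $i=1,2,\dots$, each starting in $\mathcal S$. Stage $i$ uses regular samples with

$$a=\min\Big\{a_*,\ \frac1{i\,\big(\sqrt f+\sqrt h\,(1+\zeta)\big)}\Big\}.\tag{4.7}$$

By (4.2), these samples have $\|r\|\le1/i$.

Suppose they were continued forever. If $\sum a^2$ were finite, then $f$, $h$ and $\zeta$ would be bounded, and (4.7) would bound $a$ away from zero. Hence $\sum a^2=\infty$. It follows that $f,h,\zeta\to\infty$ and $a\to0$, and (4.4) gives $\rho\to\rho_*$. The ratio $h/f$ increases, so $z=\zeta\sqrt{h/f}\to\infty$. Also, $s$ never exceeds its negative value at the start of the stage.

*Step 4: A burst.* End stage $i$ with the single sample

$$U=i,\qquad X=-\frac{(1+s)\,i}{z}.$$

It has $E=-i$, so $U+E=0$. As the number of preceding regular samples grows, the values of $X$, $a$, $b$ and $b\zeta+as=-i/\sqrt h$ for this sample all tend to zero. By (4.3), $\rho'-\rho\to0$, $s'-s\to0$ and $\zeta'/\zeta\to1$.

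We take enough regular samples that $z\ge i$, $|X|\le1/i$, and the burst leaves the variables in $\mathcal S$. Stage $i+1$ can then begin.

During stage $i$ we have $\|r\|\le1/i$, while $u_1$ and $x_1$ take the value $i$ and $z$ reaches $i$. This proves the theorem. ∇

Theorems 3.1 and 4.1 settle Issue I.

**Corollary 4.1.** *The rule $\mathcal R_K$ meets the control objective for all dimensions, all systems satisfying (A1)–(A5), and all initial estimates respecting the gain bounds, if and only if $K\le(3+\sqrt5)/2$.*

In terms of the multiple correlation, the threshold is $\rho^2\le1/\varphi$. For the system (4.1), the estimator of Remark 3.1 coincides with that of [1], so its threshold is also exactly $\varphi^2$.

**Remark 4.1.** If equality is allowed in (A4), as it is in [1], then no $K>1$ is safe. In (4.1), take $\beta_1=1$ and $\theta_1(0)=[0,z_0,1]^T$ with $z_0>0$. Choose $1<R<\sqrt K$, an interval $J\ni\rho_*$ with closure in $(\chi,1)$ on which $1/(1-\rho^2)<K$, and $a_*$ such that $\bar\rho(a)\in J$ for $a\le a_*$. After the first sample of Step 2, use (4.7) with $i=1$ forever. Clipping holds $s$ at $0$, and $z'/z=1+a^2\chi(\rho-\chi)/N$. As in Step 3, $\sum a^2=\infty$. So $z\to\infty$ under a bounded reference. □

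## 5 Permanent Clipping and the Mobile-Robot System

This section settles Issue II for controllable multi-input systems at rest with diagonal $P_0$. Section 5.1 constructs test signals, Section 5.2 proves the criterion, and Section 5.3 applies it to the robot model of [1].

### 5.1 Test Signals

Assume that $m\ge2$, $\operatorname{rank}B_m=m$ and $(A_m,B_m)$ is controllable. By (A3), $(A,B)$ is then controllable.

A *pulse* of length $L$ is a plant trajectory with $x(0)=0$ for which $x$, $u$ and all $Z_j$ vanish for $t\ge L$. Pulses can be scaled and applied one after another. Let $\mathcal W=\{w\in\mathbb R^{n+1}:\ell^Tw=1\}$.

**Lemma 5.1.** *There is a dense open subset $\mathcal W_0$ of $\mathcal W$ with the following property. For each $w\in\mathcal W_0$, there is a pulse with $u_1\not\equiv0$ whose regressors $\omega_1(t)$ span exactly $w^\perp$.*

**Proof:** Write $B=[B_1,\bar B]$, where $B_1$ is the first column. Let $\mathcal W_0$ consist of the vectors $w=[k^T,1]^T$ for which $k\ne0$ and $(A+B_1k^T,\bar B)$ is controllable.

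Heymann's lemma [11] states that if $(A,B)$ is controllable and $b\ne0$ is in the range of $B$, then $(A+BF,b)$ is controllable for some $F$. Take $b$ to be a column of $\bar B$, and let $k^T$ be the first row of $F$. Then $(A+B_1k^T,\bar B)$ is controllable. So some maximal minor of its controllability matrix is a nonzero polynomial in $k$, and $\mathcal W_0$ is open and dense.

For $w\in\mathcal W_0$, set $u_1=k^Tx$, which means $w^T\omega_1=0$. Use the other inputs to steer $x$ from $0$ through a basis of $\mathbb R^n$ and back to $0$. This trajectory has finite support, and its regressors span $w^\perp$.

Now convolve the trajectory with the coefficients of the polynomial $\det(I-sA_m)$. The result is again a plant trajectory of finite support. Its filtered regressors also have finite support, because $\det(I-sA_m)(I-sA_m)^{-1}$ is a polynomial matrix. The convolution is injective on finitely supported sequences, so it preserves the span of the regressors and the property $u_1\not\equiv0$. ∇

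### 5.2 Exact Criterion on the Initial Estimate

**Theorem 5.1.** *Assume (A1) and (A3)–(A5), with $m\ge2$, $\operatorname{rank}B_m=m$, $(A_m,B_m)$ controllable and $x(0)=0$. Let $P_0$ be diagonal, with $j$th block $\mathrm{diag}\{\Pi_j,\pi_j\}$, where $\pi_j$ is a scalar. Under $\mathcal R_\infty$, the following are equivalent:*

*(i) $x(t)-x_m(t)\to0$ for every bounded reference input;*

*(ii) no reference input ever activates the projection;*

*(iii) for every $j$,*

$$\pi_j\,\big(\bar\theta_j(0)-\bar\theta_j^*\big)^T\Pi_j^{-1}\big(\bar\theta_j(0)-\bar\theta_j^*\big)\le4\,\big(\theta_{2j}(0)-\beta_j\big)\big(\theta_{2j}^*-\beta_j\big).\tag{5.1}$$

**Proof:** For a fixed channel, write $H=H_j$, $y=\tilde\theta_j$, $\delta=\theta_{2j}^*-\beta_j$ and $\eta=H(0)y(0)$. Define

$$\Phi(w)=w^T\eta+\delta\,w^TH(0)w,\qquad w=[k^T,1]^T\in\mathcal W.$$

With $\Delta=\bar\theta_j(0)-\bar\theta_j^*$, this function is minimized at $k=-\Delta/(2\delta)$. Its minimum is

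$$\frac{\theta_{2j}(0)-\beta_j}{\pi_j}-\frac{\Delta^T\Pi_j^{-1}\Delta}{4\delta}.$$

So (5.1) says exactly that $\Phi\ge0$ on $\mathcal W$.

*(iii) implies (ii).* Suppose the projection first acts in this channel at time $t$. Then $H(t+1)y^+=\eta$ and $\ell^Ty^+=-\delta'$ with $\delta'>\delta$. The vector $w=-y^+/\delta'$ lies in $\mathcal W$, and

$$w^T\eta=-\delta'\,w^TH(t+1)w<-\delta\,w^TH(0)w.$$

Thus $\Phi(w)<0$, contrary to (iii).

*(ii) implies (i).* The trajectory coincides with that of $\mathcal R_1$, so Theorem 3.1 applies.

*(i) implies (iii).* Suppose (5.1) fails, say for $j=1$. Choose $w_0\in\mathcal W_0$ with $\Phi(w_0)<0$. Under clipping,

$$H(t+1)y(t+1)=H(t)y(t)+c_1(t)H(t+1)\ell.\tag{5.2}$$

We will find a vector $w$ for which clipping can only decrease $w^THy$.

*Step 1: One large pulse.* Apply the pulse of $w_0$, of length $L$, scaled by $\alpha$. For $t\le L$,

$$H(t)w_0=H(0)w_0,\qquad h(t):=\ell^TH(t)\ell=h(0)+\alpha^2\Sigma(t).$$

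Here $\Sigma$ is nondecreasing and independent of $\alpha$. Also $\Sigma(L)>0$, since $u_1\not\equiv0$ and $b_1\ne0$. Let $\Sigma_*$ be the smallest positive value of $\Sigma$, and put

$$\iota=\frac{h(0)}{\alpha^2\Sigma_*},\qquad w=\frac{w_0-\iota\ell}{1-\iota}.$$

As $\alpha\to\infty$, we have $w\to w_0$ and

$$(1-\iota)^2\,w^TH(L)w=w_0^TH(0)w_0-2\iota h(0)+\iota^2h(L)\to w_0^TH(0)w_0.$$

Fix $\alpha$ so large that $\iota<1$, $w\in\mathcal W_0$ and

$$\varepsilon_0:=-w^T\eta-\delta\,w^TH(L)w>0.\tag{5.3}$$

While $\Sigma(t+1)=0$, we have $H(t+1)\ell=H(t)\ell=h(0)\ell$. By (2.5), the gain estimate does not move, so $c_1(t)=0$. Once $\Sigma(t+1)>0$,

$$(1-\iota)\,w^TH(t+1)\ell=h(0)-\iota h(t+1)\le0.$$

By (5.2), $w^TH(t)y(t)$ is nonincreasing for $t\le L$.

*Step 2: Repeated pulses.* From time $L$ on, apply the pulse of $w$ repeatedly, with amplitudes $\alpha_i\in(0,1]$ and starting times $t_i$.

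Let $d(t)\in\mathbb R^m$ have components $\tilde\theta_j^T(t)\omega_j(t)$. Given the past, the maximum of $\|d\|$ over the $i$th pulse is continuous in $\alpha_i$ and vanishes at $\alpha_i=0$. Take $\alpha_i=1$ if this makes the maximum at most $1$. Otherwise choose $\alpha_i<1$ so that the maximum equals $1$. The reference of Fact 2.1 has components $r_j=\theta_j^{*T}\omega_j+d_j$, so it is bounded.

For $t\ge L$ we have $H(t)w=H(L)w=:g$, and $g^T\ell\le0$ by Step 1. By (5.2), $g^Ty(t)\le w^T\eta$. Put $f=(g^Tw)\ell-g$. Since $g^Tw>0$ and $\ell^Ty(t)\ge-\delta$, (5.3) gives

$$f\in w^\perp,\qquad f^Ty(t)\ge\varepsilon_0\quad\text{for all }t\ge L.\tag{5.4}$$

*Step 3: Tracking fails.* Suppose $e(t)\to0$. By (2.3) and the rank of $B_m$, $d(t)\to0$. Hence $\alpha_i=1$ for all large $i$.

Clipping is nonexpansive and $Z_1$ is bounded, so

$$\|y(t+1)-y(t)\|\le C\,\|Z_1^T(t)y(t)\|.\tag{5.5}$$

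We claim that $y(t_i+\tau)-y(t_i)\to0$ as $i\to\infty$, for each position $\tau$ in the pulse. This is clear for $\tau=0$. If it holds up to $\tau$, then for every $\sigma\le\tau$,

$$y^T(t_i+\tau)\,\omega_1(t_i+\sigma)=d_1(t_i+\sigma)+o(1)\to0.$$

Since $Z_1(t_i)=0$, (2.4) gives $Z_1^T(t_i+\tau)y(t_i+\tau)\to0$. Then (5.5) proves the claim for $\tau+1$.

It follows that $y^T(t_i)\omega\to0$ for each regressor $\omega$ of the pulse. These regressors span $w^\perp$, so $f^Ty(t_i)\to0$. This contradicts (5.4), and (i) fails. ∇

### 5.3 The Mobile-Robot System

The reference model for one robot in [1] is

$$A_m=\begin{bmatrix}0.9999\,I_2&0.9997\,I_2\\-0.0028\,I_2&0.775\,I_2\end{bmatrix},\qquad B_m=\begin{bmatrix}-0.0007\,I_2\\-0.0278\,I_2\end{bmatrix},$$

and the study uses $P_0=I$ and $\theta(0)=0.625\,\theta^*$. The two axes are decoupled and each is controllable. So Theorem 5.1 applies to a robot matched to this model that starts from $x(0)=0$ and is subject to no repulsive force. Condition (5.1) becomes

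$$0.375^2\,\|\bar\theta_j^*\|^2\le4\,\big(0.625\,|\theta_{2j}^*|-\beta_j\big)\big(|\theta_{2j}^*|-\beta_j\big).$$

The right side is less than $2.5\,|\theta_{2j}^*|^2$ for every bound $\beta_j$ that the initial estimate respects. The condition therefore fails whenever $\|\bar\theta_j^*\|\ge5|\theta_{2j}^*|$. The matching parameters reported in [1] have $\|\bar\theta_j^*\|/|\theta_{2j}^*|\approx14$.

Hence, for every such bound, componentwise projection loses tracking for some bounded reference input. This is consistent with the simulations in [1], which use a few particular references. By Theorem 3.1, the rule $\mathcal R_K$ with $K\le\varphi^2$ tracks all bounded references for this robot.

## 6 Conclusions

For noise-free least-squares adaptive state tracking with decoupled channels and strict gain bounds, the weighted projection can be replaced by clipping up to a variance inflation factor of $(3+\sqrt5)/2$, and no larger threshold works for the whole class. Under the hypotheses of Theorem 5.1, permanent clipping ensures tracking of all bounded references only when it is never used.

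The references in our examples are tailored to the initial estimate, and we make no claim about typical references. The exact threshold for coupled channels with the filter of [1] remains open, as does sharpness within the single-input class.

## Appendix: Proof of Theorem 3.1

Let $\bar x(t)=1+\max_{s\le t}\|x(s)\|$, and let $C$ denote constants independent of $t$. By Lemma 3.3, $\theta$ is bounded. Since $\theta_{2j}\ge\beta_j$ and $r$ is bounded, (2.2) gives $\|\omega_j(t)\|\le C\bar x(t)$. By (A1) and (2.4), $\|Z_j(t)\|\le C\bar x(t)$. Writing $D_j(t)$ for the quantity (3.1) in channel $j$, we obtain

$$\|\epsilon_j(t)\|\le C\sqrt{D_j(t)}\;\bar x(t).\tag{A.1}$$

Put $\xi=\epsilon-e$ and $\Delta\theta(t)=\theta(t+1)-\theta(t)$. From (2.3) and (2.4),

$$\xi(t+1)=A_m\xi(t)+Z^T(t+1)\Delta\theta(t),\qquad\xi(0)=0.$$

Therefore

$$\|\xi(t)\|\le C\,\bar x(t)\sum_{s<t}\|A_m^{t-1-s}\|\,\|\Delta\theta(s)\|.\tag{A.2}$$

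By Lemma 3.3, $\sqrt{D_j}$ and $\|\Delta\theta\|$ belong to $L^2$. So (A.1) and (A.2) give

$$\|e(t)\|\le a(t)\,\bar x(t)\qquad\text{for some }a\in L^2.\tag{A.3}$$

For large $t$ we have $a(t)\le\frac12$, so $\|x(t)\|\le\sup_s\|x_m(s)\|+\frac12\bar x(t)$. Hence $\bar x$ is bounded, and so are all closed-loop signals. Then (A.3) gives $e\in L^2$, and $e(t)\to0$.

For the estimator of Remark 3.1,

$$\tilde\theta_j^T(t)\omega_j(t)=\epsilon_j(t+1)-\Delta\theta_j^T(t)\omega_j(t).$$

By (3.1), its absolute value is at most $C\big(\sqrt{D_j(t+1)}+\|\Delta\theta_j(t)\|\big)\bar x(t)$. Substitution in (2.3) gives (A.3), and the same conclusion follows. ∇
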